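\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Msa}{M_n^{\mathrm{sa}}}

\title{A short proof of the deviation bound for quantum noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

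\begin{document}
\maketitle

\begin{abstract}
Benoist, H\"anggli and Rouz\'e bounded the finite time deviations of the
diffusive and counting signals of a finite dimensional quantum Markov
semigroup by means of its Dirichlet form. Their proof combines
Perron--Frobenius theory, Lieb's concavity theorem and Sion's minimax
theorem. We replace all three by a Lagrange multiplier and a short maximum
principle, and we do not need primitivity. For one signal we obtain their
bound as stated. For several signals we obtain the bound that their argument
establishes, in which the rate is minimized over the orthant of deviations.
A qubit example shows that the printed statement, which omits this
minimization, is false for two signals.
\end{abstract}

\section{Introduction}

How long must a random system be observed before its time averages can be
trusted? For an irreducible Markov process $t\mapsto x_t$ on a finite set,
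with invariant law $\pi$, initial law $\nu$ and Dirichlet form $\cE$, an
answer is given by Wu's inequality \cite{Wu}: for any function $f$ and all
$t,r>0$,
\[
\PP_\nu\Big(\frac1t\int_0^t f(x_\tau)\,\dd\tau-\pi(f)>r\Big)
\le\Big\|\frac{\dd\nu}{\dd\pi}\Big\|_{L^2(\pi)}\e^{-tI_f(\pi(f)+r)}\,,
\]
where $I_f(s)=\inf\{\cE(g):\pi(g^2)=1,\ \pi(fg^2)=s\}$. The proof has two
parts. First, Chernoff's bound and an $L^2$ estimate give an exponent of the
form $\sup_\lambda\inf_g$, where $\lambda$ is the parameter of an exponential
tilt. Second, one shows that this exponent equals $\inf_g\sup_\lambda$, which
is $I_f$. The second part can be traced to the convexity of
$p\mapsto\cE(\sqrt p)$, that is, to the concavity of the geometric mean of two
numbers.

\paragraph{Quantum setup}
In the quantum problem one observes the field emitted by a small system,
either through diffusive (homodyne) signals or by counting photons. Benoist,
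H\"anggli and Rouz\'e \cite[Theorem 6]{BHR} found the analogue of Wu's
inequality for the vector $\bE_t\in\RR^\ell$ of time averaged signals. Its
rate function $I$ is built from the non-commutative Dirichlet form. The second
part of the proof is now much heavier. In \cite[Section 4.2]{BHR}, the
Perron--Frobenius theorem restricts the infimum to positive matrices. These
are parametrized by square roots of states, the resulting functional is shown
to be convex by the Ando--Lieb concavity theorem, and Sion's theorem exchanges
the two optimizations.

We know of no other proof of this bound. Later work gives complementary
estimates, notably Bernstein and Hoeffding inequalities for quantum
measurement records \cite{GGG} and bounds on first passage times \cite{BGGG}.
For currents of classical diffusions, \cite{BGR} gives a bound whose exponent
is the Legendre transform of a symmetrized principal eigenvalue, which
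corresponds to the first part above.

\paragraph{Summary of main results}
We prove the bound without using any convexity of the Dirichlet form. Let
$\sigma$ be any full-rank state of a finite dimensional system, $m$ the vector
of mean signals in that state, and $\rho$ the initial state.
Theorem~\ref{thm:main} states that, for $t>0$ and $r\in\RR_+^\ell$,
\begin{equation}\label{eq:intro}
\PP(\bE_t\ge m+r)\le
\|\sigma^{-\frac12}\rho\,\sigma^{-\frac12}\|_{L^2(\sigma)}\,
\exp\Big(-t\inf_{s\ge m+r}I(s)\Big)\,,
\end{equation}
and that the infimum can be replaced by $I(m+r)$ when $\ell=1$. In
\cite[Theorem 6]{BHR} the exponent is printed as $I(m+r)$ for every $\ell$. We
do not prove that formula for $\ell\ge2$, because it is false, even for
primitive reversible semigroups (Section~\ref{sec:example}). What the argument
of \cite{BHR} proves is \eqref{eq:intro}, for a primitive semigroup and its
invariant state (Remark~\ref{rem:compare}). The concentration inequalities of
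\cite[Section 5]{BHR} use a single signal, so this correction does not affect
them.

The idea is to read the tilt off a minimizer. We minimize the functional that
defines $I$, plus a small multiple of $-\ln\det X$ which keeps the matrix
variable $X$ positive definite. The first order condition in $s$ gives a tilt
$\lambda$ and a half-space containing the orthant. The first order condition
in $X$ says that $X$ is a positive supersolution for the tilted Dirichlet
form. A maximum principle then bounds that form from below, which is what
Chernoff's bound requires.

The ingredients have a long history. The choice of $\lambda$ follows Ney's
dominating points \cite{Ney}, and $-\ln\det$ is the usual barrier of
semidefinite programming \cite{NN}. The maximum principle is a matrix form of
the inequality of Barta and Collatz \cite{Barta,Collatz}, and rests on
cross-positivity in the sense of \cite{SV}. None of these works is used as a
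black box. The first part of our proof follows \cite{Wu,BHR}, with a shorter
computation. Our contribution is the second part.

\paragraph{Layout of the paper}
Section~\ref{sec:prelim} fixes the model. Theorem~\ref{thm:main} is stated in
Section~\ref{sec:tail} and proved in Section~\ref{sec:proof}.
Section~\ref{sec:example} contains the counterexample.

\section{Notations and preliminaries}\label{sec:prelim}

The system has Hilbert space $\CC^n$, and $\Msa$ is the real vector space of
self-adjoint $n\times n$ matrices. We write $X\ge0$ for positive semidefinite
and $X>0$ for positive definite matrices. Inequalities between vectors are
meant entrywise, and $\lambda.s=\sum_j\lambda_js_j$.

\subsection{Quantum Markov semigroups and Dirichlet forms}

Fix $H\in\Msa$ and $L_1,\dots,L_k\in M_n(\CC)$, and let
$K=-iH-\frac12\sum_jL_j^*L_j$. The map
\[
\cL(X)=K^*X+XK+\sum_{j=1}^kL_j^*XL_j
\]
generates a quantum Markov semigroup, and $\cL(\id)=0$. Given a full-rank
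state $\sigma$, we set $\Gamma_\sigma(X)=\sigma^{\frac12}X\sigma^{\frac12}$.
The KMS inner product and the Dirichlet form are
\[
\langle X,Y\rangle_\sigma=\tr[\Gamma_\sigma(X^*)\,Y]\,,\qquad
\cE(X)=-\Re\langle X,\cL(X)\rangle_\sigma\,.
\]
We abbreviate the associated norm $\|\cdot\|_{L^2(\sigma)}$ to
$\|\cdot\|_\sigma$. Note that $\|\id\|_\sigma=1$. For a state $\rho$ we have
$\tr[\rho Y]=\langle\Gamma_\sigma^{-1}(\rho),Y\rangle_\sigma$, and the choice
$Y=\id$ shows that $\|\Gamma_\sigma^{-1}(\rho)\|_\sigma\ge1$.

\subsection{Quantum noises and measured signals}\label{sec:noises}

Let $A_j,A_j^*,\Lambda_j$, $1\le j\le k$, be the annihilation, creation and
number processes on the symmetric Fock space over $L^2(\RR_+;\CC^k)$, with
vacuum $\Omega$. The system and the field evolve by the unitary solution of
\begin{equation}\label{eq:HP}
\dd U_t=\Big(K\,\dd t+\sum_{j=1}^k\big(L_j\,\dd A_j^*-L_j^*\,\dd A_j\big)\Big)U_t\,,
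\qquad U_0=\id\,.
\end{equation}
Fix $1\le\ell\le k$ and $0\le q\le\ell$. From now on, ``$j>q$'' means
$q<j\le\ell$. The measured field observables are $Z_j=A_j+A_j^*$ for $j\le q$
and $Z_j=\Lambda_j$ for $j>q$. They commute. For an initial state $\rho$ and
$t>0$, the estimator $\bE_t=(E_{t,1},\dots,E_{t,\ell})$ is the random vector
whose law under $\PP$ is the joint spectral measure of the operators
$U_t^*Z_j(t)U_t/t$ in the state $\rho\otimes|\Omega\rangle\langle\Omega|$.

In \cite{BHR} the measured modes form an arbitrary orthonormal family
$u_1,\dots,u_\ell$ of $\CC^k$. This reduces to the case above: complete the
family to an orthonormal basis, and replace $L_j$ by
$L_{u_j}=\sum_i\overline{(u_j)_i}\,L_i$ and $A_j$ by $A_{u_j}$. Neither $\cL$
nor \eqref{eq:HP} changes.

We use only the basic rules of quantum stochastic calculus
\cite{HP}, \cite[Sections 25--26]{Par}, and only for bounded processes with
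bounded coefficients. Products obey
$\dd(FF')=(\dd F)F'+F\,\dd F'+\dd F\,\dd F'$, where the non-zero products of
increments are
\begin{equation}\label{eq:ito}
\dd A_j\,\dd A_j^*=\dd t\,,\quad \dd\Lambda_j\,\dd A_j^*=\dd A_j^*\,,\quad
\dd A_j\,\dd\Lambda_j=\dd A_j\,,\quad \dd\Lambda_j\,\dd\Lambda_j=\dd\Lambda_j\,.
\end{equation}
Integrals against $\dd A_j$, $\dd A_j^*$ and $\dd\Lambda_j$ have mean zero in
the state $\rho\otimes|\Omega\rangle\langle\Omega|$. Finally, for
$\lambda\in i\RR^\ell$, the unitary Weyl operators $V_t=\e^{\lambda.Z(t)}$
satisfy
\begin{equation}\label{eq:weyl}
\dd V_t=\Big(\sum_{j\le q}\big(\lambda_j(\dd A_j+\dd A_j^*)+\tfrac12\lambda_j^2\,\dd t\big)
+\sum_{j>q}(\e^{\lambda_j}-1)\,\dd\Lambda_j\Big)V_t\,.
\end{equation}

\section{Bounding the tail probability}\label{sec:tail}

Each measured channel defines a quadratic form and a mean value:
\[
f_j(X)=
\begin{cases}
\Re\langle X,L_j^*X+XL_j\rangle_\sigma\,,& j\le q\,,\\
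\Re\langle X,L_j^*XL_j\rangle_\sigma\,,& j>q\,,
\end{cases}
\qquad m_j=f_j(\id)\,.
\]
Thus $m_j=\tr[\sigma(L_j+L_j^*)]$ for $j\le q$ and $m_j=\tr[\sigma L_j^*L_j]$
for $j>q$. Let $D(a\|b)=a\ln(a/b)-a+b$ for $a,b>0$, let $D(0\|b)=b$ for
$b\ge0$, and let $D=+\infty$ otherwise. For $s\in\RR^\ell$ we define
\begin{equation}\label{eq:J}
J(s,X)=\cE(X)+\frac12\sum_{j\le q}\big(s_j-f_j(X)\big)^2
+\sum_{j>q}D\big(s_j\|f_j(X)\big)\,,\qquad
I(s)=\inf_{X\in\cS}J(s,X)\,,
\end{equation}
where $\cS=\{X>0:\|X\|_\sigma=1\}$. In \cite{BHR} the infimum runs over the
whole unit sphere. That can only lower it, so the bounds below imply the same
bounds with the rate function of \cite{BHR}.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:prelim}, let $\sigma$ be any full-rank
state on $\CC^n$, for instance the invariant state if the semigroup is
primitive. For every initial state $\rho$, every $t>0$ and every
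$r\in\RR_+^\ell$,
\begin{equation}\label{eq:main}
\PP\Big(\bigcap_{j=1}^\ell\{E_{t,j}-m_j\ge r_j\}\Big)
\le\|\Gamma_\sigma^{-1}(\rho)\|_\sigma\,
\exp\Big(-t\inf_{s\ge m+r}I(s)\Big)\,.
\end{equation}
If $\ell=1$, with either a diffusive or a counting signal, then
\begin{equation}\label{eq:main1}
\PP(\bE_t-m\ge r)\le\|\Gamma_\sigma^{-1}(\rho)\|_\sigma\,\e^{-tI(m+r)}\,.
\end{equation}
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Section~\ref{sec:perturbed} bounds the probability of a half-space in terms of
the lowest eigenvalue of a perturbed Dirichlet form. Section~\ref{sec:max}
bounds this eigenvalue from below, and Section~\ref{sec:upper} chooses the
half-space.

\subsection{The perturbed semigroup}\label{sec:perturbed}

For $\lambda\in\CC^\ell$, let
\begin{equation}\label{eq:tilt}
\cL_\lambda(X)=\cL(X)+\sum_{j\le q}\Big(\lambda_j(L_j^*X+XL_j)+\tfrac12\lambda_j^2X\Big)
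+\sum_{j>q}(\e^{\lambda_j}-1)L_j^*XL_j\,.
\end{equation}
For real $\lambda$ this map preserves $\Msa$. On that Euclidean space we
consider the symmetric bilinear form
$\cE_\lambda(X,Y)=-\frac12\big(\langle X,\cL_\lambda(Y)\rangle_\sigma
+\langle Y,\cL_\lambda(X)\rangle_\sigma\big)$. On the diagonal,
\begin{equation}\label{eq:form}
\cE_\lambda(X,X)=\cE(X)-\sum_{j\le q}\Big(\lambda_jf_j(X)+\tfrac12\lambda_j^2\|X\|_\sigma^2\Big)
-\sum_{j>q}(\e^{\lambda_j}-1)f_j(X)\,.
\end{equation}
Its lowest eigenvalue is
$\mu(\lambda)=\min\{\cE_\lambda(Y,Y):Y\in\Msa,\ \|Y\|_\sigma=1\}$.

The next proposition is the part of the argument that we share with
\cite{BHR}. Formula \eqref{eq:laplace} goes back to the characteristic
operators of Barchielli and Lupieri \cite{BL}.

\begin{proposition}\label{prop:chernoff}
For all $\lambda,s\in\RR^\ell$ and $t>0$,
\begin{gather}
\EE\big[\e^{t\lambda.\bE_t}\big]=\tr\big[\rho\,\e^{t\cL_\lambda}(\id)\big]\,,\label{eq:laplace}\\
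\PP(\lambda.\bE_t\ge\lambda.s)\le\|\Gamma_\sigma^{-1}(\rho)\|_\sigma\,
\e^{-t(\lambda.s+\mu(\lambda))}\,.\label{eq:half}
\end{gather}
\end{proposition}

\begin{proof}
First take $\lambda\in i\RR^\ell$ and $X\in M_n(\CC)$. The operator $V_t$
commutes with the system operators. By \eqref{eq:HP}--\eqref{eq:weyl}, the
coefficient of $\dd t$ in $\dd(U_t^*XV_tU_t)$ is $U_t^*X'V_tU_t$, where
\begin{align*}
X'={}&\underbrace{K^*X}_{\dd U^*}+\underbrace{XK}_{\dd U}
+\underbrace{\sum_{j\le q}\tfrac12\lambda_j^2X}_{\dd V}
+\underbrace{\sum_{j=1}^kL_j^*XL_j}_{\dd U^*\dd U}\\
&+\underbrace{\sum_{j\le q}\lambda_jL_j^*X}_{\dd U^*\dd V}
+\underbrace{\sum_{j\le q}\lambda_jXL_j}_{\dd V\dd U}
+\underbrace{\sum_{j>q}(\e^{\lambda_j}-1)L_j^*XL_j}_{\dd U^*\dd V\dd U}
=\cL_\lambda(X)\,.
\end{align*}
Hence $\varphi_t(X)=\tr[(\rho\otimes|\Omega\rangle\langle\Omega|)\,U_t^*XV_tU_t]$
solves $\dot\varphi_t=\varphi_t\circ\cL_\lambda$, so that
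$\varphi_t(X)=\tr[\rho\,\e^{t\cL_\lambda}(X)]$. For $X=\id$ this is
\eqref{eq:laplace} with imaginary $\lambda$. Now, if the characteristic
function of a real random variable $\xi$ extends to an entire function $g$,
then $\EE[\e^{iz\xi}]=g(z)$ for all $z\in\CC$ \cite[Theorem 7.1.1]{Lukacs}.
For real $\lambda$, we apply this to $\xi=t\lambda.\bE_t$,
$g(z)=\tr[\rho\,\e^{t\cL_{iz\lambda}}(\id)]$ and $z=-i$, and obtain
\eqref{eq:laplace}.

The matrix $Y_t=\e^{t\cL_\lambda}(\id)\in\Msa$ satisfies
$\frac{\dd}{\dd t}\|Y_t\|_\sigma^2=-2\cE_\lambda(Y_t,Y_t)
\le-2\mu(\lambda)\|Y_t\|_\sigma^2$, so
$\|Y_t\|_\sigma\le\e^{-t\mu(\lambda)}$. By Markov's inequality and
\eqref{eq:laplace}, the left side of \eqref{eq:half} is at most
$\e^{-t\lambda.s}\langle\Gamma_\sigma^{-1}(\rho),Y_t\rangle_\sigma$. The
Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\subsection{A maximum principle}\label{sec:max}

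\begin{lemma}\label{lem:max}
Let $\lambda\in\RR^\ell$, $a\in\RR$ and $X>0$. If
$\cE_\lambda(X,W)\ge a\langle X,W\rangle_\sigma$ for all $W\ge0$, then
$\mu(\lambda)\ge a$.
\end{lemma}

\begin{proof}
Let $Y\in\Msa$ be an eigenvector for the lowest eigenvalue, so that
$\cE_\lambda(Y,\cdot)=\mu(\lambda)\langle Y,\cdot\rangle_\sigma$. Multiply it
by a non-zero real number so that the largest eigenvalue of
$X^{-\frac12}YX^{-\frac12}$ is $1$. Then $R=X-Y\ge0$, and $Rv=0$ for some
$v\ne0$. The matrix $W=\Gamma_\sigma^{-1}(|v\rangle\langle v|)\ge0$ satisfies
\[
R\,\Gamma_\sigma(W)=0\,,\qquad W\,\Gamma_\sigma(R)=0\,,\qquad
\langle Y,W\rangle_\sigma=\langle X,W\rangle_\sigma=\langle v,Xv\rangle>0\,.
\]
By \eqref{eq:tilt}, $\cL_\lambda(M)=G^*M+MG+\sum_jw_jL_j^*ML_j$ for a matrix
$G$ and weights $w_j>0$, each equal to $1$ or $\e^{\lambda_j}$. In
$\tr[\Gamma_\sigma(W)\cL_\lambda(R)]$ and
$\tr[\Gamma_\sigma(R)\cL_\lambda(W)]$, the terms containing $G$ or $G^*$
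vanish by the first two identities and their adjoints. Each remaining term is
the trace of a product of two positive semidefinite matrices. Hence
$\cE_\lambda(R,W)\le0$, and
\[
a\langle X,W\rangle_\sigma\le\cE_\lambda(X,W)\le\cE_\lambda(Y,W)
=\mu(\lambda)\langle X,W\rangle_\sigma\,.\qedhere
\]
\end{proof}

\subsection{The upper bound}\label{sec:upper}

\begin{proposition}\label{prop:tilt}
Assume that $L_j\ne0$ for all $j>q$. Let $C$ be a non-empty closed convex
subset of $\RR^\ell$ contained in $\RR^q\times(0,\infty)^{\ell-q}$, and let
$\varepsilon>0$. There exist $s\in C$ and $\lambda\in\RR^\ell$ such that
\[
\lambda.z\ge\lambda.s\quad\text{for all }z\in C\,,\qquad\text{and}\qquad
\lambda.s+\mu(\lambda)\ge I(s)-\varepsilon\,.
\]
\end{proposition}

\begin{proof}
For $X>0$ and $j>q$ we have $f_j(X)=\tr[\Gamma_\sigma(X)L_j^*XL_j]>0$. So the
function
\[
F(s,X)=J(s,X)-\frac{2\varepsilon}{n}\ln\det X
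\]
is smooth near $C\times\cS$ in $\RR^\ell\times\Msa$. The functions $\cE$,
$f_j$ and $\det$ are bounded on $\cS$. Therefore both terms of $F$ are bounded
below on $C\times\cS$, the first tends to $+\infty$ uniformly in $X$ as
$|s|\to\infty$, and the second tends to $+\infty$ as $\det X\to0$. It follows
that $F$ attains its minimum on $C\times\cS$ at some point $(s,X)$.

Let $\lambda=\nabla_sJ(s,X)$, that is,
\[
\lambda_j=s_j-f_j(X)\quad(j\le q)\,,\qquad
\e^{\lambda_j}=s_j/f_j(X)\quad(j>q)\,.
\]
Minimality along the segment from $s$ to $z\in C$ gives $\lambda.(z-s)\ge0$,
which is the first claim. Substituting $\lambda$ into \eqref{eq:form} gives
\begin{equation}\label{eq:equality}
J(s,X)=\lambda.s+\cE_\lambda(X,X)\,.
\end{equation}

Now vary $X$, with $s$ and $\lambda$ fixed. At the minimizer, the derivative
of the expression \eqref{eq:J} for $J$ with respect to $f_j$ is $-\lambda_j$
for $j\le q$ and $-(\e^{\lambda_j}-1)$ for $j>q$. These are the coefficients
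of $f_j$ in \eqref{eq:form}. So $J(s,\cdot)$ and the quadratic form
$\cE_\lambda$ have the same differential at $X$ along the unit sphere. Since
the differential of $\ln\det$ at $X$ is $W\mapsto\tr[X^{-1}W]$, Lagrange's
rule provides $a\in\RR$ such that
\[
\cE_\lambda(X,W)=a\langle X,W\rangle_\sigma+\frac\varepsilon n\tr[X^{-1}W]
\qquad\text{for all }W\in\Msa\,.
\]
Taking $W=X$ gives $a=\cE_\lambda(X,X)-\varepsilon$. For $W\ge0$ the last term
is non-negative, so Lemma~\ref{lem:max} gives $\mu(\lambda)\ge a$. By
\eqref{eq:equality},
$\lambda.s+\mu(\lambda)\ge J(s,X)-\varepsilon\ge I(s)-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume first that $L_j\ne0$, and hence $m_j>0$, for all $j>q$. Apply
Proposition~\ref{prop:tilt} to $C=\{z:z\ge m+r\}$. By \eqref{eq:half},
\[
\PP(\bE_t\in C)\le\PP(\lambda.\bE_t\ge\lambda.s)
\le\|\Gamma_\sigma^{-1}(\rho)\|_\sigma\,\e^{-t(\inf_CI-\varepsilon)}\,.
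\]
Letting $\varepsilon\to0$ proves \eqref{eq:main}.

For $\ell=1$, apply the proposition instead to $C=\{s\}$ with $s=m+r$. If
$\lambda\ge0$, then \eqref{eq:half} gives
$\PP(\bE_t\ge s)\le\|\Gamma_\sigma^{-1}(\rho)\|_\sigma\,\e^{-t(I(s)-\varepsilon)}$.
If $\lambda<0$, the same inequality holds because its right side is at least
$1$. Indeed, \eqref{eq:form} and $\e^\lambda-1\ge\lambda$ give
$\mu(\lambda)\le\cE_\lambda(\id,\id)\le-\lambda m$, so that
$I(s)-\varepsilon\le\lambda r\le0$. Letting $\varepsilon\to0$ proves
\eqref{eq:main1}.

Finally, suppose that $L_j=0$ for some $j>q$. Then $f_j=0$ and $m_j=0$, and
$E_{t,j}=0$ almost surely by \eqref{eq:laplace}. If $r_j>0$, the event has
probability zero. If $r_j=0$, neither side of the bounds changes when channel
$j$ is left unmeasured, since $D(s_j\|0)$ vanishes at $s_j=0$ and is infinite
elsewhere. If no measured channel remains, the bounds hold because
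$\cE(\id)=0$.
\end{proof}

\begin{remark}\label{rem:compare}
The proof in \cite[Section 4.2]{BHR} arrives at the exponent
$\inf_X\sup_{\lambda}\{\lambda.(m+r)+\cE_\lambda(X,X)\}$, where $\lambda$
ranges over $\RR_+^\ell$, as Markov's inequality on an orthant requires.
Optimizing one coordinate at a time gives, for $X\in\cS$,
\[
\sup_{\lambda\in\RR_+^\ell}\big\{\lambda.(m+r)+\cE_\lambda(X,X)\big\}
=\inf_{s\ge m+r}J(s,X)\,.
\]
Indeed, both sides equal $J(m+r,X)$ with the $j$-th term deleted whenever
$f_j(X)\ge m_j+r_j$. So \eqref{eq:main} loses nothing with respect to that
proof. The printed exponent results from evaluating the supremum as if
$\lambda$ ranged over $\RR^\ell$.
\end{remark}

\section{An example with two signals}\label{sec:example}

We show that the infimum over $s$ in \eqref{eq:main} cannot be replaced by the
value at $s=m+r$. The reason is that, when two signals are positively
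correlated, a large deviation of the first may carry the second well beyond
its own threshold.

Let $\tau_x,\tau_y,\tau_z$ be the Pauli matrices. Take $n=2$, $k=3$,
$\ell=q=2$ and
\[
H=0\,,\qquad L_1=L_2=2\tau_z\,,\qquad L_3=\tau_x\,,\qquad
\sigma=\tfrac12\id\,,\qquad\rho=\tfrac12(\id+\tau_z)\,,\qquad r=(4,1)\,.
\]
The orthonormal basis $(\id,\tau_x,\tau_y,\tau_z)$ of $L^2(\sigma)$
diagonalizes $\cL$, with eigenvalues $0,-16,-18,-2$. The semigroup is
therefore primitive and KMS symmetric, with invariant state $\sigma$, and
$\cE\ge0$. Moreover $m=0$, $f_1=f_2$ and
$\|\Gamma_\sigma^{-1}(\rho)\|_\sigma=\sqrt2$. For every $X$ in the unit
sphere, positive or not,
\[
J(m+r,X)\ge\tfrac12\big(4-f_1(X)\big)^2+\tfrac12\big(1-f_1(X)\big)^2\ge\tfrac94\,.
\]
The printed form of \cite[Theorem 6]{BHR} would thus give
\begin{equation}\label{eq:false}
\PP(E_{t,1}\ge4,\ E_{t,2}\ge1)\le\sqrt2\,\e^{-9t/4}\,.
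\end{equation}

To bound this probability from below, count the photons of the third channel
as well. This does not change the law of $(E_{t,1},E_{t,2})$. The perturbed
generator then preserves diagonal matrices, on which it acts by
\[
\cL_\lambda(X)=\Big(4(\lambda_1+\lambda_2)\tau_z+\tfrac12(\lambda_1^2+\lambda_2^2)-1\Big)X
+\e^{\lambda_3}\tau_xX\tau_x\,.
\]
Let $\lambda_3\to-\infty$ in \eqref{eq:laplace}. Since $E_{t,3}\ge0$,
dominated convergence yields
\[
\EE\big[\e^{t(\lambda_1E_{t,1}+\lambda_2E_{t,2})}\,\mathbf 1_{\{E_{t,3}=0\}}\big]
=\e^{-t}\prod_{j=1}^2\e^{t(4\lambda_j+\lambda_j^2/2)}\,.
\]
So the event $\{E_{t,3}=0\}$ has probability $\e^{-t}$, and conditionally on
it $E_{t,1}$ and $E_{t,2}$ are independent Gaussian variables of mean $4$.
Therefore
\[
\PP(E_{t,1}\ge4,\ E_{t,2}\ge1)\ge\tfrac14\,\e^{-t}\,.
\]
This contradicts \eqref{eq:false} at $t=2$, because $\e^{5/2}>12>4\sqrt2$.

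\end{document}
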